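# When Time Replaces Randomness in Sequential Blocked Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic policies in the offline sequential blocked matching (SBM) model of Bishop, Chan, Mandal and Tran-Thanh. Agents with unit-sum rewards rank $s$ services, a planner matches them over $T$ time steps, and each match blocks the service for a known delay of at most $\tilde D\le T$. We show that, in the worst case over instances with at most $s$ agents, the best distortion of a deterministic policy is

$$\Theta\left(\frac{s^2\tilde D}{T^2}+s\sqrt{\frac{\tilde D}{T}}+\min\Big\{s,\sqrt{s\tilde D}\Big\}\right).$$

The lower bound applies to all deterministic policies. The upper bound is attained by an exactly truthful policy based on deferred acceptance.

We then show that randomisation improves this worst case by more than a constant factor if and only if $T=o(s)$, whatever the delay bound. In particular, the $\sqrt s$ separation previously reported for SBM does not hold at long horizons. The earlier method of derandomisation, which cycles through fixed serial dictatorships, can be polynomially suboptimal at short horizons. Finally, for one-shot matching with $s$ agents and services, we show that the best distortion of a lottery over at most $k$ matchings is $\Theta(s^2/k^2+s/\sqrt k+\sqrt s)$.

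## 1 Introduction

Planners who allocate rooms, machines or contractors often know how agents rank the alternatives, but not how strongly they feel about them. Lotteries are the standard protection against this missing information. When $s$ agents with unit-sum rewards are matched once to $s$ services, every deterministic mechanism can lose a factor of order $s^2$ in social welfare [ABFV21]. Random serial dictatorship (RSD) loses only a factor of order $\sqrt s$ [FFZ14].

When services are reusable, the planner has another option: agents can take turns. A rota needs no trusted source of randomness, and its guarantee concerns the schedule that is actually carried out. Bishop, Chan, Mandal and Tran-Thanh [BCMT21] use this idea in their *sequential blocked matching* (SBM) model, where they derandomise a repeated form of RSD by running many priority orders one after another. Their deterministic policy has distortion $O(s)$ once the horizon is of order $n^2\log n$, where $n$ is the number of agents. They report that randomised policies are better by a factor of $\sqrt s$.

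There are several obstacles to replacing a lottery with a rota. First, a short horizon offers few turns, so some agents never receive a popular service. Second, blocking makes turns unequal, since one slow user can displace many fast ones. Finally, rounding a truthful lottery to a schedule need not preserve truthfulness. In this paper, we determine the combined cost of these obstacles for every horizon and every bound on the delays.

**Table 1: Results for offline SBM**, in the worst case over $n\le s$ agents and delays at most $\tilde D\le T$. Here $\Phi=s^2\tilde D/T^2+s\sqrt{\tilde D/T}+\min\{s,\sqrt{s\tilde D}\}$.

| Policy | Distortion | Truthful |
|---|---|---|
| Any deterministic policy (*lower bound*) | $\Omega(\Phi)$ | not required |
| Periodic deferred acceptance (*upper bound*) | $O(\Phi)$ | yes |
| Any fixed-priority policy, $\tilde D=1$, $T\le s/4$ (*lower bound*) | $\Omega(s^2/T^{3/2})$ | yes |
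| Any randomised policy (*lower bound*) | $\Omega(\min\{s,\sqrt{s\tilde D}\})$ | not required |
| Random window of a longer schedule (*upper bound*) | $O(\min\{s,\sqrt{s\tilde D}\})$ | in expectation |

### 1.1 Main Contributions

As in [BCMT21], we state distortion in terms of the number of services. Upper bounds hold for every $n\le s$, and lower bounds use $n=s$.

**A Tight Bound at Every Horizon.** Every deterministic policy has distortion $\Omega(\Phi)$ (Theorem 1). A deterministic and exactly truthful policy, periodic deferred acceptance (`PDA`), has distortion $O(\Phi)$ (Theorem 3). Without blocking, the optimum is $\Theta(s^2/T^2+s/\sqrt T+\sqrt s)$, which changes regime at $T=s^{2/3}$ and at $T=s$. With unrestricted delays, it is $\Theta(s^2/T+s)$. `PDA` reaches distortion $O(s)$ as soon as $T\ge n$, improving on the horizon of order $n^2\log n$ in [BCMT21].

**The Limits of Fixed Priorities.** Without blocking, a policy that runs serial dictatorships in predetermined orders has distortion $\Omega(s^2/T^{3/2})$ for $T\le s/4$ (Theorem 2). Such policies need $\Omega(s^{2/3})$ time steps to reach distortion $O(s)$, whereas `PDA` needs only $O(\sqrt s)$.

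**The Value of Randomisation.** Randomised policies improve on deterministic ones by more than a constant factor exactly when $T=o(s)$ (Theorem 4). This threshold does not depend on $\tilde D$, even though a slow service offers only about $T/\tilde D$ turns. Our bounds also give the optimal distortion of one-shot lotteries over at most $k$ matchings (Theorem 5).

### 1.2 Related Work

We briefly describe the closest work and the earlier ideas on which our proofs draw.

**Matching with Blocking.** SBM [BCMT21] extends blocking bandits [BSSS19] to several strategic agents with ordinal reports. Its authors state lower bounds of $\Omega(s)$ and $\Omega(\sqrt s)$ for deterministic and randomised policies. They state matching upper bounds for their policies `DRRSD` and `RRSD`, respectively. Section 3.1 explains which of these statements need qualification. Our proofs do not depend on them.

**Ordinal Matching and Distortion.** Distortion was introduced in [PR06]. The one-shot bounds $\Theta(s^2)$ of Amanatidis et al. [ABFV21] and $\Theta(\sqrt s)$ of Filos-Ratsikas et al. [FFZ14] are the two endpoints of our curve without blocking. Our lower bound combines the three reward types used in [ABFV21, Theorem 1] with the averaging over groups used in [FFZ14]. The analysis of our last phase follows the standard argument for picking sequences, presented in [HS21].

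**Bounded Randomness.** Voting rules that randomise over a short list have been studied for normalised utilities [EFLS23] and for metric costs [CGRW26]. These works select a single winner. We are not aware of an earlier tight trade-off between distortion and either horizon or support size in matching.

**Stable Matching and Scheduling.** We use the strategyproofness theorem of Hatfield and Milgrom [HM05] for deferred acceptance. One phase of `PDA` combines exponential prices, as in online load balancing [AAF+97], with rounding along a sorted list, in the spirit of [ST93]. The counting step in Theorem 2 adapts an argument of Dushnik [Dus50] on families of linear orders.

## 2 Preliminaries

In this section, we recall the offline SBM model. There are agents $N=\{1,\dots,n\}$ and services $S=\{1,\dots,s\}$, with $n\le s$ and $s\ge2$. Agent $i$ receives reward $\mu_{i,j}\ge0$ whenever she is matched to service $j$, and $\sum_j\mu_{i,j}=1$. A linear ordering $\succ_i$ of $S$ is *consistent* with $\mu_i$ if $j\succ_i j'$ implies $\mu_{i,j}\ge\mu_{i,j'}$.

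At each of $T$ time steps, every agent is matched to at most one service, and every service to at most one agent. Matching $j$ to $i$ at step $t$ blocks $j$ during steps $t+1,\dots,t+D_{i,j}-1$, which may extend beyond $T$. A matching sequence is *feasible* if it never uses a blocked service. The delays $D_{i,j}\in\{1,\dots,\tilde D\}$ are public. A delay above $T$ acts like a delay of $T$, so we assume $\tilde D\le T$. Thus $\tilde D=1$ means no blocking, and $\tilde D=T$ means unrestricted delays.

An agent's *utility* is her total reward, and *social welfare* is the sum of all utilities. We write $\mathrm{OPT}$ for the largest social welfare of a feasible sequence. A *policy* takes the delays and one reported ordering per agent, and returns a feasible sequence, possibly at random.

**Definition 1.** Given $s$, $T$ and $\tilde D$, the *distortion* of a policy is the supremum of $\mathrm{OPT}$ divided by the policy's expected social welfare. The supremum is over $n\le s$, delay matrices, rewards and consistent reports. We write $\rho_{\rm det}$ and $\rho_{\rm rand}$ for the best distortion of deterministic and randomised policies.

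**Definition 2.** A policy is *truthful* if, for all delays and all reports of the other agents, every consistent report maximises an agent's expected utility.

A truthful policy has incentive ratio $1$ in the terminology of [BCMT21]. Our lower bounds use rewards with ties. An arbitrarily small perturbation removes the ties without changing the reports. All asymptotic notation hides absolute constants, and throughout

$$\Phi=\frac{s^2\tilde D}{T^2}+s\sqrt{\frac{\tilde D}{T}}+\min\Big\{s,\sqrt{s\tilde D}\Big\}.$$

## 3 Deterministic Policies in the Offline SBM Setting

We first give a lower bound for all deterministic policies. We then explain why derandomising RSD directly cannot match it, and present a truthful policy that does.

### 3.1 Lower Bounds on the Distortion at a Given Horizon

In our instances, all agents rank the same slow service first, and each group of agents shares a second choice. A deterministic policy can give the slow service to only a few agents. Once we know who they are, we choose rewards under which they gain little. In each group, we then hide one agent who values the second choice highly but receives it rarely or never.

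**Theorem 1.** *Let $n=s$ and $1\le\tilde D\le T$. Every deterministic policy has distortion $\Omega(\Phi)$. Every randomised policy has distortion $\Omega(\min\{s,\sqrt{s\tilde D}\})$.*

**Remark.** The deterministic bound $\Omega(s)$ in [BCMT21, Theorem 1] is true for unrestricted delays, and follows from Theorem 1 with $\tilde D=T$. By Theorem 3 below, it fails when $\tilde D=o(s)$ and $T\ge s$. The pigeonhole step in the earlier proof omits a factor of $k$ when counting uses of the top $k$ services.

The bound $O(\sqrt s)$ for `RRSD` in [BCMT21, Theorem 4] cannot hold for all delay matrices, since Theorem 1 gives $\Omega(s)$ when $\tilde D\ge s$. Its proof applies the one-shot guarantee to the rewards $\mu_{i,j}/D_{i,j}$, which need not sum to one or agree with the reported orderings.

### 3.2 Failure of Fixed Priority Orders

Suppose there is no blocking. A *fixed-priority policy* chooses an order of the agents for each time step before seeing the reports. At that step, the agents in turn take their highest-ranked remaining service. Such policies are truthful, and `DRRSD` has this form when all delays are $1$.

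One might hope that well-chosen orders attain the bound of Theorem 1. However, for any $P$ orders on sufficiently many agents, there is a group of only $O(\sqrt P)$ agents in which one member never comes first. Packing many such groups gives a stronger bound.

**Theorem 2.** *Let $n=s$ and $\tilde D=1$. A fixed-priority policy that uses at most $P\le s/4$ distinct orders has distortion at least $s^2/(24P^{3/2})$. In particular, for $T\le s/4$, every fixed-priority policy has distortion $\Omega(s^2/T^{3/2})$.*

At $T=\Theta(s^{2/3})$ this bound is $\Omega(s)$, whereas $\Phi=\Theta(s^{2/3})$.

### 3.3 A Deferred Acceptance Algorithm for the Offline SBM Setting

We now describe `PDA`. Let

$$L=\lfloor T/4\rfloor,\qquad b=\min\left\{\frac{nT}{s},\ \frac{T^2}{s\tilde D},\ \frac{T}{\tilde D}\right\},\qquad \beta=\sqrt{nT/b}.$$

The policy has three consecutive phases, of lengths $L$, $L$ and $L'=T-2L$. If $T<4$, only the third is run.

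**Phase 1: Deferred Acceptance.** Set the period to $H=\min\{L,\lceil\beta\rceil\}$ if $\tilde D\le s$, and to $H=L$ otherwise. Given a set $X$ of agents, service $j$ sorts them by increasing delay $D_{i,j}$, breaking ties by index. It chooses the longest prefix $C_j(X)$ whose total delay is at most $H$.

Let $X_j$ be the set of all agents who have proposed to $j$ so far. Service $j$ *holds* the agents in $C_j(X_j)$. While some agent is not held and has services left to try, she proposes to the highest-ranked of them. When proposals stop, each service serves the agents it holds back to back, once each, within $H$ steps. This schedule is repeated $\lfloor L/H\rfloor$ times.

**Phase 2: Priced Menus.** Let $\lambda=\lceil\sqrt s\rceil$ and $R=L/(4\lambda)$. Call a pair $(i,j)$ *fast* if $D_{i,j}\le R/2$, and *slow* otherwise. A fast pair has share $x_{i,j}=L/(8sD_{i,j})$. Every service starts with weight $u_j=1$. For $i=1,\dots,n$:

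1. List the services that are fast for $i$ as $j_1,j_2,\dots$, in non-increasing order of price $u_jD_{i,j}$, breaking ties by index.
2. Let her *menu* consist of the non-negative integer vectors $y_i$ on these services such that
$$y_{i,j}\le\lceil x_{i,j}\rceil\ \text{ for all } j,\qquad \sum_{a\le k}y_{i,j_a}\le\sum_{a\le k}x_{i,j_a}\ \text{ for all }k.$$
3. Starting from zero, go through these services in her reported order, raising each $y_{i,j}$ as far as the menu allows.
4. Multiply the weight of each such service by $1+y_{i,j}D_{i,j}/R$.

Agent $i$ is then owed $y_{i,j}$ matches with service $j$. At each step of the phase, the policy scans the outstanding matches and makes each one whose agent and service are both free.

**Phase 3: Rotation.** Let

$$w=\min\{\tilde D,L'\},\quad f=\big\lceil\lfloor L'/w\rfloor/2\big\rceil,\quad p=\min\{n,f\},\quad q=\min\{w,\lfloor s/p\rfloor\}.$$

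The phase contains $f$ frames, starting at offsets $0,2w,\dots,2(f-1)w$. In each frame, agents $1,\dots,p$ take turns to select their $q$ highest-ranked services not yet selected in that frame. Each agent uses her selection during the first $q$ steps of the frame. The order of the agents shifts cyclically by one between frames.

The intuition is as follows. A service that rejects a fast agent must be holding many agents, and each agent is held only once. Hence rejected pairs account for only $O(nT/H)$ of the optimal welfare. Phase 1 recovers an $\Omega(1/H)$ fraction of the rest. Phase 3 secures welfare $\Omega(b)$ on every instance, and the period $H$ balances these guarantees. Phase 2 is needed only when $\tilde D>s$. It imitates giving each agent a $1/s$ share of each service, even when that share is less than one match.

**Theorem 3.** *For all $n\le s$ and $1\le\tilde D\le T$, the deterministic policy* `PDA` *is truthful and has distortion $O(\Phi)$. On instances with $T\ge n$, its distortion is $O(s)$. It runs in time polynomial in $s$ and $T$.*

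## 4 SBM with Randomisation

We now compare deterministic and randomised policies at the same horizon. A randomised policy can compute the `PDA` schedule for a much longer horizon and carry out a random window of it. This removes the two terms of $\Phi$ that depend on $T$.

**Theorem 4.** *For $1\le\tilde D\le T$, we have $\rho_{\rm rand}=\Theta(\min\{s,\sqrt{s\tilde D}\})$, and a truthful policy attains this bound. Consequently,*

$$\frac{\rho_{\rm det}}{\rho_{\rm rand}}=\begin{cases}\Theta(1)&\text{if }T\ge s,\\[4pt] \Theta\Big(\sqrt{s/T}+s^{3/2}\tilde D^{1/2}/T^2\Big)&\text{if }T<s.\end{cases}$$

### 4.1 One-Shot Lotteries with Small Support

Without blocking, a schedule of length $k$ can be read as a uniform lottery over a list of $k$ matchings. Our lower bound also survives when the probabilities are unequal. As elsewhere, agents may be left unmatched.

**Theorem 5.** *Consider one-shot matching with $s$ agents, $s$ services and unit-sum rewards. Among ordinal mechanisms that always return a lottery over at most $k$ matchings, the best distortion is $\Theta(s^2/k^2+s/\sqrt k+\sqrt s)$. It is attained by a mechanism that is truthful in expectation and draws uniformly from a list of $k$ matchings, with repetitions allowed.*

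Thus $\lceil\log_2 s\rceil$ random bits suffice to match the $O(\sqrt s)$ distortion of RSD truthfully. Every mechanism with this distortion needs $\log_2 s-O(1)$ bits in the worst case.

## 5 Conclusions and Future Work

We determined the distortion of deterministic offline SBM, up to constant factors, as a function of the number of services, the horizon and the delay bound. In this worst case, exact truthfulness costs only a constant factor. Once $T\ge s$, the same is true of determinism.

Several questions remain. Our lower bounds use $n=s$, and we have not determined the optimal trade-off for each fixed $n<s$. `PDA` needs to know $T$, and it is open whether one schedule can be optimal at all horizons simultaneously. We also do not know whether Theorem 2 is tight for fixed-priority policies.

## A Proofs

We repeatedly use the following *spacing bound*. In a feasible sequence, a service is matched at most $1+(T-1)/d$ times in total to agents whose delay for it is at least $d>0$. For integer $d$, this means at most $\lceil T/d\rceil$ times.

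### A.1 Proof of Theorem 1

Let $\tau=\lceil T/\tilde D\rceil$ and $B=\tau\min\{1,T/s\}$. Since $\tau\le 2T/\tilde D$,

$$\frac sB\ge\frac{s^2\tilde D}{2T^2},\qquad \frac{sT}{B}\ge\frac12\max\left\{s\tilde D,\frac{s^2\tilde D}{T}\right\}.\tag{1}$$

**The instances.** Take $K\le s-1$ disjoint groups of $g$ agents each, possibly leaving some agents ungrouped. Every agent ranks the last service, denoted by $z$, first and has delay $\tilde D$ for it. The agents in group $a$ rank service $a$ second. Complete the orderings arbitrarily. Three types of rewards are consistent with these reports:

- A *narrow* agent has reward $1$ for $z$.
- A *flat* agent has reward $1/s$ for every service.
- A *hidden* agent in group $a$ has reward $1/2$ for each of $z$ and $a$.

Fix a deterministic policy, and let $A_{i,j}$ be the number of times it matches $i$ to $j$. These counts do not depend on the types.

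Whichever agents are hidden, we can give the others types under which their total utility is at most $B$. If $T\ge s$, make them all narrow, so that they obtain at most $\tau$. If $T<s$, make those who receive $z$ flat and the rest narrow. There are at most $\tau$ flat agents, each obtaining at most $T/s$, and the narrow agents obtain nothing.

**Hidden agents who are never served.** If $s\le2\tau$, then $s\le 2T$ and $s\le4T/\tilde D$. Hence $s^2\tilde D/T^2\le8$, and the first term of $\Phi$ needs no proof.

Otherwise, set all delays to $\tilde D$, and take $g=2\tau+1$ and $K=\lfloor s/g\rfloor\ge s/(6\tau)$. Every service reaches at most $\tau$ agents. Each group $a$ therefore contains an agent who receives neither $z$ nor $a$. Make her hidden. The policy then has welfare at most $B$. Matching each hidden agent to her group's service $\tau$ times gives $\mathrm{OPT}\ge K\tau/2\ge s/12$. By (1), the distortion is at least $s^2\tilde D/(24T^2)$.

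**Hidden agents who are rarely served.** Now give every service other than $z$ delay $1$. Let $\gamma=\sqrt{sB/T}\le\sqrt s$, and take $K=\max\{1,\lfloor\gamma\rfloor\}$ and $g=\lfloor s/K\rfloor\ge s/(2K)$.

The sum of $A_{i,z}+A_{i,a}$ over group $a$ is at most $2T$. Make an agent with the smallest value hidden, so that her utility is at most $T/g$. The policy has welfare at most $B+KT/g$, while $\mathrm{OPT}\ge KT/2$. Since $\gamma/2\le K\le\max\{1,\gamma\}$, the ratio of the former to the latter is at most

$$\frac{2B}{KT}+\frac2g\le\frac{4\gamma}{s}+\frac{4K}{s}\le\frac{8\max\{1,\gamma\}}{s}.$$

By (1) and $\tilde D\le T$, the distortion is at least

$$\frac18\min\left\{s,\sqrt{sT/B}\right\}\ge\frac1{12}\max\left\{s\sqrt{\tilde D/T},\ \min\{s,\sqrt{s\tilde D}\}\right\}.$$

Together with the first construction, this proves the bound $\Omega(\Phi)$.

For a randomised policy, repeat the second construction with expected counts and with all non-hidden agents narrow. The calculation holds with $\tau$ in place of $B$, and $sT/\tau\ge s\tilde D/2$. ∎

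### A.2 Proof of Theorem 2

Let $F$ be the set of agents who come first in some order. Start with the pool $Z=N\setminus F$, which has at least $3s/4$ members. Let $r=\lceil\sqrt P\rceil\le P$.

While $|Z|\ge P+r$, form a group as follows. Call the earliest member of $Z$ in an order its *leader*. There are at most $P$ leaders, so we can choose a set $U\subseteq Z$ of $r$ non-leaders. Some $i\in U$ is the earliest member of $U$ in at most $P/r$ orders. Let the group consist of $U$ and the leaders of those orders. It has at most $r+P/r\le3\sqrt P$ members, and in every order one of them precedes $i$. Mark $i$ and remove the group from $Z$.

The process ends with $|Z|<2P\le s/2$. It therefore produces $K\ge s/(12\sqrt P)$ disjoint groups. Each has at least two members, so $K\le s-1$.

Use the reports and types of Section A.1 with these groups. Make the marked agents hidden, the agents in $F$ flat, and all others narrow. At each step, a member of $F$ takes $z$. The earliest member of group $a$ then takes service $a$, unless it has already been taken. Hence the hidden and narrow agents obtain nothing, and welfare is at most $PT/s$. Since $\mathrm{OPT}\ge KT/2$, the distortion is at least $Ks/(2P)\ge s^2/(24P^{3/2})$. ∎

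### A.3 Proof of Theorem 3

We use two published results.

**Fact 1** [HM05, Theorem 11]. Suppose that each choice function satisfies, for all $X\subseteq Y$,

$$C_j(Y)\cap X\subseteq C_j(X)\quad\text{and}\quad|C_j(X)|\le|C_j(Y)|.$$

These conditions are substitutability and the law of aggregate demand. Then, in agent-proposing deferred acceptance, no agent can obtain an outcome she ranks higher by misreporting. (The further condition identified in [AS13], that deleting rejected agents does not change the choice, follows from these two.)

**Fact 2** [Edm71]. Scan the elements of a matroid in some order, and add each one that preserves independence. The result contains a maximum-size independent subset of every prefix of the order. It therefore maximises every non-negative weight function that is non-increasing along the order.

We analyse the phases separately. All welfare statements assume consistent reports.

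At the end of Phase 1, let $v_i$ be agent $i$'s reward for the service holding her, or $0$ if there is none. Let $V=\sum_iv_i$. Call $(i,j)$ *rejected* if $i\in X_j\setminus C_j(X_j)$.

**Lemma 1.** *Phase 1 is feasible and truthful, leaves no service blocked, and has welfare $\lfloor L/H\rfloor V$. Every pair that is not rejected satisfies $\mu_{i,j}\le v_i$. In any feasible sequence of length $T$, rejected pairs contribute at most $5nT/H$ to welfare.*

*Proof.* An agent in $X$ is chosen exactly when her delay and the delays of her predecessors in $X$ sum to at most $H$. Removing other agents preserves this property, so $C_j$ is substitutable. Moreover, $|C_j(X)|$ is the largest size of a subset of $X$ with total delay at most $H$, which is monotone in $X$. Fact 1, with being unmatched ranked last, gives truthfulness.

By substitutability, rejections are permanent, so each agent is held by at most one service. The agents held by a service have total delay at most $H$. Each period is therefore feasible, leaves no service blocked, and has welfare $V$.

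If $(i,j)$ is not rejected, then either $j$ holds $i$ or she never proposed to $j$. In the second case, she is held by a service she ranks higher. In both cases $\mu_{i,j}\le v_i$.

Let $m_j=|C_j(X_j)|$, so that $\sum_jm_j\le n$. Suppose $(i,j)$ is rejected. The first $m_j+1$ agents in $X_j$ have total delay above $H$, and each has delay at most $D_{i,j}$. Hence

$$D_{i,j}>\frac{H}{m_j+1}.$$

If $m_j\ge1$, the spacing bound allows at most $1+2m_jT/H\le3m_jT/H$ matches of $j$ to agents it rejected. Rewards are at most $1$, so all such matches contribute at most $3nT/H$.

If $m_j=0$, each rejected pair $(i,j)$ has $D_{i,j}>H$ and is matched at most $2T/H$ times. Since each agent's rewards sum to one, all such pairs contribute at most $2nT/H$. ∎

**Lemma 2.** *Phase 2 is feasible and truthful, and leaves no service blocked. For every $v\ge0$, agent $i$ obtains utility at least*

$$\sum_{j:\,(i,j)\text{ fast}}x_{i,j}\min\{\mu_{i,j},v\}-v.$$

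*Proof.* We set $x_{i,j}=y_{i,j}=0$ for slow pairs.

**Truthfulness and utility.** Represent each service $j$ by $\lceil x_{i,j}\rceil$ copies. The menu bounds the number of copies selected from each set in a nested family, so it defines a laminar matroid. This matroid does not depend on agent $i$'s report. By Fact 2, a consistent report selects a best vector in her menu.

Let $Q$ be any set of her fast services, and put $\sigma_k=\sum_{a\le k,\ j_a\in Q}x_{i,j_a}$, with $\sigma_0=0$. The vector with entries $\lfloor\sigma_k\rfloor-\lfloor\sigma_{k-1}\rfloor$ belongs to the menu. It is supported on $Q$, and its entries sum to at least $\sum_{j\in Q}x_{i,j}-1$.

For each $\theta\ge0$, the services with $\mu_{i,j}>\theta$ form a prefix of her report. Applying Fact 2 to these prefixes gives

$$\sum_j\mu_{i,j}y_{i,j}\ \ge\ \int_0^v\sum_{j:\,\mu_{i,j}>\theta}y_{i,j}\,d\theta\ \ge\ \int_0^v\Big(\sum_{j:\,\mu_{i,j}>\theta}x_{i,j}-1\Big)d\theta.$$

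This is the claimed bound, provided all the matches fit in the phase.

**Bounding the loads.** Let $\ell_j=\sum_iy_{i,j}D_{i,j}$. For every fast pair,

$$y_{i,j}D_{i,j}\le x_{i,j}D_{i,j}+D_{i,j}\le\frac{L}{8s}+\frac R2\le R,$$

because $\lambda\le s$. Since $1+a\ge2^a$ on $[0,1]$, the final weight of service $j$ is at least $2^{\ell_j/R}$.

When agent $i$ is processed, prices are non-negative and non-increasing along $j_1,j_2,\dots$. Every prefix sum of $y_i$ is at most the corresponding prefix sum of $x_i$. By summation by parts, the total weight increases by

$$\frac1R\sum_ju_jD_{i,j}y_{i,j}\le\frac1R\sum_ju_jD_{i,j}x_{i,j}\le\frac{L}{8sR}\sum_ju_j=\frac{\lambda}{2s}\sum_ju_j.$$

After $n\le s$ agents, the total weight is at most $se^{\lambda/2}$. Using $\log_2s\le2\lambda$, we obtain

$$\ell_j\le R\left(\log_2s+\frac{\lambda}{2\ln2}\right)\le3R\lambda=\frac{3L}{4}.$$

**Scheduling the matches.** Each agent is owed at most $\sum_jx_{i,j}\le L/8$ matches. A match $(i,j)$ waits at a step only if $i$ makes another match, or if $j$ is occupied by another match. It therefore waits for at most $L/8+\ell_j-D_{i,j}$ steps. It is completed, including its blocking, within $L/8+\ell_j\le L$ steps. ∎

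**Lemma 3.** *Phase 3 is feasible and truthful, and has welfare at least $b/128$.*

*Proof.* We have $(2f-1)w\le L'$, $q\le w$ and $pq\le s$, so all selections can be made and used within the phase. If $f\ge2$, then $w=\tilde D$, and a service used in the first $w$ steps of a frame is free when the next frame starts. In each frame, the services available to an agent do not depend on her report, and a consistent report selects the best $q$ of them. The phase is thus feasible and truthful.

An agent in position $r$ finds only $(r-1)q$ services taken. She obtains at least her total reward for the services she ranks $(r-1)q+1,\dots,rq$. Over $p$ consecutive frames she occupies every position. She therefore obtains at least her total reward for her top $pq$ services, which is at least $pq/s$. Since $pq\ge\min\{pw,s/2\}$, welfare is at least

$$\left\lfloor\frac fp\right\rfloor\frac{p^2q}{s}\ge\frac{fpq}{2s}\ge\min\left\{\frac{fwp}{2s},\frac f4\right\}.$$

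Finally, $f\ge L'/(4w)\ge T/(8w)\ge T/(8\tilde D)$, and so $p\ge\min\{n,T/(8\tilde D)\}$. Substituting these bounds gives $b/128$. ∎

*Proof of Theorem 3.* Each phase starts with all services free, and no phase uses the outcome of another. A consistent report maximises utility in every phase, so `PDA` is feasible and truthful. It makes at most $ns$ proposals and $ns$ updates of rational weights of polynomial bit length. The remaining steps are also polynomial in $s$ and $T$.

Let $W$ be its welfare. By Lemma 3, $W\ge b/128$. From the definitions,

$$\beta^2=\max\left\{s,\ \frac{ns\tilde D}{T},\ n\tilde D\right\}.$$

Since $\tilde D/T\le\sqrt{\tilde D/T}$, we always have $\beta^2/T\le\Phi$. If $T\ge n$, we also have $\beta^2/T\le s$. If $\tilde D\le s$, then $\beta\le\min\{s,\Phi\}$, and if $\tilde D>s$, then $s\le\Phi$. Both distortion claims therefore follow from the three cases below.

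**Case 1: $T<4$.** Here $\mathrm{OPT}\le3n$, so $\mathrm{OPT}/W\le384n/b=384\beta^2/T$.

**Case 2: $T\ge4$ and $\tilde D\le s$.** Each agent is matched at most $T$ times, so Lemma 1 gives $\mathrm{OPT}\le5nT/H+TV$. Since $L\ge T/8$ and $H\le L$, it also gives $W\ge TV/(16H)$. Therefore

$$\frac{\mathrm{OPT}}{W}\le\frac{640\beta^2}{H}+16H=O\left(\beta+\frac{\beta^2}{T}\right),$$

where we used $\min\{T/8,\beta\}\le H\le2\beta$.

**Case 3: $T\ge4$ and $\tilde D>s$.** Now $T>s$, so $b\ge1$ and $W\ge1/128$. Since $H=L$, we have $W\ge V+W_2$, where $W_2$ is the welfare of Phase 2. We split an optimal sequence into three parts.

First, rejected pairs contribute at most $5nT/L\le40s$.

Second, a fast pair is matched at most $2T/D_{i,j}\le128s\,x_{i,j}$ times. If it is not rejected, then $\mu_{i,j}\le v_i$. Lemma 2 with $v=v_i$ shows that such pairs contribute at most $128s(W_2+V)\le128sW$.

Third, a slow pair has $D_{i,j}>L/(8\lambda)\ge T/(64\lambda)$. Each service is therefore used by slow pairs at most $1+64\lambda\le130\sqrt s$ times in total. Let $a_j$ be the largest $\mu_{i,j}$ over pairs $(i,j)$ that are not rejected, or $0$ if there are none. Then

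$$\sum_ja_j^2\le\sum_j\sum_iv_i\mu_{i,j}=V,$$

and the Cauchy–Schwarz inequality gives $\sum_ja_j\le\sqrt{sV}$. Slow pairs that are not rejected thus contribute at most $130s\sqrt V\le65s(1+V)$.

Adding the three parts gives $\mathrm{OPT}\le105s+193sW$. Since $W\ge1/128$, we have $\mathrm{OPT}/W=O(s)$. ∎

### A.4 Proof of Theorem 4

First suppose $T\ge s$. Then $s\sqrt{\tilde D/T}\le\min\{s,\sqrt{s\tilde D}\}$ and $s^2\tilde D/T^2\le s\tilde D/T\le s\sqrt{\tilde D/T}$. Hence

$$\Phi\le3\min\{s,\sqrt{s\tilde D}\}\quad\text{whenever }T\ge s.\tag{2}$$

For arbitrary $T\ge\tilde D$, run `PDA` with horizon $2sT$. Cut the result into $2s$ windows of length $T$, and return one uniformly at random. Every window is feasible. Each agent's expected utility is $1/(2s)$ of her utility in the long sequence, so the policy is truthful.

The optimal welfare for horizon $2sT$ is at least $s$ times that for horizon $T$. Indeed, since $\tilde D\le T$, we can alternate an optimal short sequence with $T$ idle steps. The distortion of the randomised policy is thus at most twice that of `PDA` at horizon $2sT$. By Theorem 3 and (2), this is $O(\min\{s,\sqrt{s\tilde D}\})$. Theorem 1 gives the matching lower bound.

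Theorems 1 and 3 give $\rho_{\rm det}=\Theta(\Phi)$. For $T\ge s$, the stated ratio follows from (2). For $T<s$, we have $\tilde D<s$, and it follows by dividing $\Phi$ by $\sqrt{s\tilde D}$. ∎

### A.5 Proof of Theorem 5

Set $T=k$ and $\tilde D=1$, so that $\Phi=s^2/k^2+s/\sqrt k+\sqrt s$. For the upper bound, run `PDA` and return the matching at a uniformly random step. This divides every utility and the optimal welfare by $k$, so it preserves truthfulness and distortion.

For the lower bound, take any lottery over at most $k$ matchings, and set $A_{i,j}=k\cdot\Pr[i\text{ receives }j]$. Every row and column of $A$ sums to at most $k$, and every column has at most $k$ non-zero entries. With $\tau=T=k$, these are the only properties of the counts used in the deterministic part of Section A.1. Both comparison sequences there repeat a single matching $k$ times. Dividing all welfare bounds by $k$ therefore gives distortion $\Omega(\Phi)$. ∎
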